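\documentclass[twoside]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\newtheorem{example}{Example}[section]
\def\RR{\mathbb R}
\def\ZZ{\mathbb Z}
\def\XX{\mathbb X}
\def\Sp{\mathbb S}
\def\e{\varepsilon}
\def\II{\mathrm{II}}
\title{Distance charts without chart selection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The deep net of Chui and Mhaskar treats a function on a $d$-dimensional manifold by selecting a coordinate patch, computing the squared distances to $d$ nearby points, and applying a function of these $d$ numbers. We determine when the selection step can be removed. On every smooth closed connected submanifold of a Euclidean space, other than a closed helix, every continuous function is exactly a sum of continuous functions of finitely many fixed distance charts. The same holds in each H\"older class of non-integer order, \textbf{with no loss of smoothness}. On a closed helix the statement is false: $m$ charts lose at least $1/(m-1)$ derivatives, and on the circle this is sharp for all $m\ge3$. For continuous functions on a round sphere of dimension at least two, exactly three charts are needed. In general, the number of charts has no bound in terms of the dimension, even for hypersurfaces.
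\end{abstract}

\section{Introduction}

Many learning problems ask for the approximation of a function whose inputs have a large number $D$ of coordinates, but lie on a manifold $\XX\subset\RR^D$ of small dimension $d$. A network can exploit this by reducing the problem to functions of $d$ variables.

The classical reduction of the number of variables is the theorem of Kolmogorov and Arnold. In Ostrand's version \cite{ostrand}, there are fixed continuous functions $\psi_i$ on $\XX$ such that every continuous $f$ can be written as
\begin{equation}\label{ka}
f(x)=\sum_{i=1}^{2d+1}g_i(\psi_i(x)),\qquad x\in\XX,
\end{equation}
with continuous $g_i$. The inner functions are very irregular. Vitushkin and Henkin \cite{vh} showed that, already on a square, no finite set of smooth inner functions will do.

Chui and Mhaskar \cite{cm} use very simple inner functions. They take a \emph{coordinate star} $A=(a_1,\dots,a_d)$ of points of $\XX$ and prove that the quadratic map
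\begin{equation}\label{psi}
\Psi_A(x)=\big(|x-a_1|^2,\dots,|x-a_d|^2\big)
\end{equation}
is a chart on a small patch. There $f=g\circ\Psi_A$, with $g$ as smooth as $f$, and $g$ is approximated by polynomials or splines. Unlike \eqref{ka}, this formula is local, so the network must first decide which patch contains the input. Other chart based networks also localize, by means of a chart determination subnetwork \cite{chen}, a partition of unity \cite{sh}, or cutoffs in the normal directions \cite{scc}. Each device uses information beyond the $d$ coordinates. Mhaskar and O'Dowd \cite{mo} dispense with charts, but use a number of kernels that grows with the data.

The objective of this paper is to decide whether the selection is necessary, that is, whether finitely many fixed stars give
\begin{equation}\label{rep}
f(x)=\sum_{i=1}^m g_i(\Psi_{A_i}(x)),\qquad x\in\XX,
\end{equation}
with outer functions $g_i$ as smooth as $f$. A partition of unity does not give this. A smooth map from a closed $d$-manifold to $\RR^d$ takes each regular value an even number of times, so whatever a term contributes on its own patch, it also contributes somewhere else.

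Sums of compositions with fixed maps have long been studied by duality and by following paths along the fibers; see Sternfeld \cite{stern} and Ismailov \cite{ism}. The closest earlier work that we know is that of John \cite{john}. He treated sums $g_1(x_1)+g_2(x_2)$ on a convex plane curve by means of two involutions of the curve, and the answer depends on the arithmetic of a rotation number. For sums of functions of fewer than $d$ linear coordinates, optimal approximation rates are given in \cite{gssv}; there the number of terms grows with the accuracy. We know of no earlier result on \eqref{rep} for general manifolds.

Our findings are as follows.
\begin{itemize}
\item Chart selection can be removed, with no loss of smoothness, on \textbf{every} closed manifold of dimension $d\ge2$. No genericity is assumed, and the stars may be arbitrarily small.
\item The same is true on every closed curve except the closed helices. On these we prove a lower bound for the loss of smoothness, which is attained on the circle.
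\item For continuous functions on a round sphere of dimension $d\ge 2$, the least number of stars is three.
\item There is no analogue of the number $2d+1$ in \eqref{ka}.
\end{itemize}

In Section~\ref{main} we state and prove the representation theorem and the lower bound for helices. Section~\ref{ext} concerns the number of stars.

\section{Main ideas and results}\label{main}

Throughout, $\XX\subset\RR^D$ is a compact, connected, $C^\infty$ submanifold without boundary, of dimension $d\ge1$, with geodesic distance $\rho$. For $r\ge0$, $\|\cdot\|_r$ is the usual norm of the H\"older space $C^r$; thus $\|\cdot\|_0$ is the uniform norm. The letters $c,C$ denote positive constants whose values may change.

\subsection{Outline of the main idea}

A fiber of $\Psi_A$ that passes near a small, well shaped star meets $\XX$ in at most two points. The map that exchanges them is close to a reflection, and we call it a flip. Modulo functions of $\Psi_A$, a bump equals the negative of its flipped copy. Thus bumps can be moved around $\XX$, and there are two possibilities.
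\begin{enumerate}
\item Some closed chain of flips changes volume. Then bumps can also be shrunk or enlarged. One of these operations reduces the $C^r$ norm, and iteration gives \eqref{rep}.
\item Every closed chain preserves volume. We show that $\XX$ is then a closed helix, or is isometric to a round sphere or projective space of dimension $d\ge 2$. In the latter cases a spectral gap for rotations gives \eqref{rep}. On a helix, small divisors prevent it.
\end{enumerate}

\subsection{The representation theorem}

Let $T_x$ be the tangent space at $x$, let $P_x$ be the orthogonal projection onto it, and put
$$u_x(a)=P_x(a-x).$$
A \emph{star} is a $d$-tuple $A$ of points of $\XX$, called its anchors. The gradient of $|\cdot-a|^2$ on $\XX$ is $-2u_x(a)$. Hence $\Psi_A$ is a chart near $x$ exactly when $u_x(a_1),\dots,u_x(a_d)$ is a basis of $T_x$. If this holds at some $x$ with all $|a_j-x|<\e$, we call $A$ an \emph{$\e$-star}. For small $\e$, these are coordinate stars in the sense of \cite{cm}.

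We call $\XX$ a \emph{closed helix} if $d=1$ and, for an arclength parametrization $z$, the distance $|z(s)-z(t)|$ depends only on $s-t$.

\begin{theorem}\label{T1}
Suppose that $\XX$ is not a closed helix. Let $\e>0$, and let $r$ be $0$ or a positive non-integer. There exist $\e$-stars $A_1,\dots,A_m$ and a constant $K$ such that every $f\in C^r(\XX)$ has a representation \eqref{rep} with $g_i\in C^r(\RR^d)$ and
$$\sum_{i=1}^m\|g_i\|_r\le K\|f\|_r.$$
\end{theorem}

\begin{theorem}\label{T2}
{\rm (a)} Let $\XX$ be a closed helix, $m\ge2$, $r,s\ge0$, and $s>r-1/(m-1)$. For any $m$ stars, some $f\in C^r(\XX)$ has no representation \eqref{rep} with $g_i\in C^s$.

{\rm (b)} Let $\XX$ be a circle and $m\ge3$. There exist $m$ stars such that, whenever $s=r-1/(m-1)$ is a positive non-integer, every $f\in C^r(\XX)$ has a representation \eqref{rep} with $g_i\in C^s$.
\end{theorem}

\begin{rem}
Let $0<s\le r$, and take the stars of Theorem~\ref{T1}. For $f\in C^s(\XX)$ and $n\ge1$, there are $d$-variate polynomials $Q_i$ of degree at most $n$ with
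$$\Big\|f-\sum_{i=1}^m Q_i\circ\Psi_{A_i}\Big\|_0\le Cn^{-s}\|f\|_s .$$
Indeed, mollification at scale $1/n$ changes $f$ by at most $Cn^{-s}\|f\|_s$ and gives a function of $C^r$ norm at most $Cn^{r-s}\|f\|_s$. Apply Theorem~\ref{T1} to it, and Jackson's theorem to the outer functions. Thus networks of the kind used in \cite{cm} can be run in parallel on every input and added, at the same order of approximation. This is an existence statement; we do not give a training algorithm.
\end{rem}

\begin{rem}
For $r>0$, the number $d$ of anchors in a star cannot be reduced. This is the classical entropy argument. By the open mapping theorem the outer functions could be taken from a fixed ball of $C^r$. In $d-1$ variables such a ball has $\delta$-entropy $O(\delta^{-(d-1)/r})$ in the uniform norm on a cube, whereas the unit ball of $C^r(\XX)$ has entropy of order $\delta^{-d/r}$.
\end{rem}

\begin{example}
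Closed helices are the closed screw lines of von Neumann and Schoenberg \cite{vns}. Up to congruence, they have the form $\vartheta\mapsto(c_1e^{in_1\vartheta},\dots,c_ke^{in_k\vartheta})$ with integers $n_j$. In the plane the only ones are circles. So Theorem~\ref{T1} holds on an ellipse of arbitrarily small positive eccentricity, and fails on the circle. The exceptions are the closed relatives of the helix that serves as the model example in \cite{cm}.
\end{example}

We prove these theorems in the rest of the section.

\subsection{Flips}

Suppose that two distinct points $x,x'$ form an entire fiber of $\Psi_A$ on $\XX$, and that $\Psi_A$ is a chart near both. By compactness, a small neighborhood of $\Psi_A(x)$ has as its preimage two disjoint open sets $U\ni x$ and $U'\ni x'$, each mapped diffeomorphically onto it. We call
$$\tau=(\Psi_A|_{U'})^{-1}\circ\Psi_A|_U$$
a \emph{flip}. Differentiating $\Psi_A\circ\tau=\Psi_A$, we find that
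\begin{equation}\label{adj}
D\tau(x)^*\,u_{x'}(a_j)=u_x(a_j),\qquad j=1,\dots,d.
\end{equation}
In the proof of Theorem~\ref{T1}, we only use flips for which every point of $U$ is at distance less than $\e$ from every anchor. The inverse of such a flip is again one.

A \emph{word} of length $l$ is a composition $\gamma$ of $l$ flips, on an open set where it is defined. If $h$ has compact support in that set, $\gamma_*h$ denotes $h\circ\gamma^{-1}$ extended by zero. For a single flip, $h+\tau_*h=g\circ\Psi_A$ on all of $\XX$, where $g$ is $h\circ(\Psi_A|_U)^{-1}$ extended by zero. An alternating sum gives
\begin{equation}\label{move}
h-(-1)^l\gamma_*h=\sum_{i=1}^l g_i\circ\Psi_{A_i},\qquad \|g_i\|_r\le C\|h\|_r .
\end{equation}
Here the $A_i$ are the stars of $\gamma$, and $C$ depends on $\gamma$, $r$, and a compact set containing the support of $h$.

\begin{lemma}\label{ghost}
There is $\e_0>0$ with the following property. Let $x\ne x'$, $\Psi_A(x)=\Psi_A(x')$, and $|a_j-x|<\e_0$ for all $j$. Suppose that the vectors $a_j-a_1$ span a space $E$ of dimension $d-1$, and that $|P_xe|\ge|e|/2$ for $e\in E$. Then $A$ defines a flip from $x$ to $x'$, and this flip reverses the local orientation of $\XX$.
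\end{lemma}

\begin{proof}
Let $P_E$ be the orthogonal projection onto $E$. Up to an invertible affine map, $\Psi_A(z)$ is $(P_E(z-x),|z-a_1|^2)$. Choose a unit vector $\nu\in T_x\cap E^\perp$. Then $|P_xv|\ge|v|/2$ on $E\oplus\RR\nu$. So $\XX$ is, near $x$, a graph $\varphi(y,s)$ over a ball of $E\oplus\RR\nu$, with uniform radius and uniform $C^2$ bounds. Since $|\varphi_s|\ge1$,
$$\partial_s^2|\varphi-a_1|^2=2|\varphi_s|^2+2\langle\varphi-a_1,\varphi_{ss}\rangle\ge1$$
when the radius and $\e_0$ are small. The fiber of $x$ lies within $2\e_0$ of $x$. For small $\e_0$ it therefore lies in this graph, on the segment $y=0$. A strictly convex function takes a value at most twice, and if twice, then with nonzero derivatives of opposite signs. Up to a common factor, these derivatives are the Jacobians of $\Psi_A\circ\varphi$ at the two points.
\end{proof}

We may assume that $\e\le\e_0$. To construct flips, write $\XX$ near $x$ as $\{x+w+N(w):w\in T_x\}$, where $N(w)\perp T_x$ and $N(w)=O(|w|^2)$. Let $t=|x'-x|>0$ be small, and let $\nu$ be the unit vector along $u_x(x')$. Then $(x'-x)/t=(1+O(t^2))\nu+\zeta$, with $\zeta\perp T_x$ and $|\zeta|=O(t)$. For $y\in T_x\cap\nu^\perp$, the point over $y+s\nu$ is equidistant from $x$ and $x'$ exactly when
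$$(1+O(t^2))s+\langle N(y+s\nu),\zeta\rangle=t/2 .$$
For $y$ in a ball of fixed radius, this has a unique small solution $s(y)$, which is smooth and equals $\frac t2(1+O(t^2+|y|^2))$. The resulting point $b(y)\in\XX$ satisfies
\begin{equation}\label{bis}
u_x(b(y))=y+s(y)\nu,\qquad b(y)=x+y+\tfrac t2\nu+O(t^2+|y|^2).
\end{equation}

Let $y_1,\dots,y_d$ be unit vectors forming a regular simplex centered at $0$ in $T_x\cap\nu^\perp$; if $d=1$, let $y_1=0$. For small $t$, Lemma~\ref{ghost} applies to the anchors $a_j=b(ty_j)$. We call the result a \emph{standard flip}. It satisfies
\begin{equation}\label{std}
D\tau(x)v=v-2\langle v,\nu\rangle\nu+O(t|v|),\qquad |\det D\tau(x)|=1+O(t^2).
\end{equation}
The first formula follows from \eqref{adj}, because $u_x(a_j)$ and $u_{x'}(a_j)$ equal $t(y_j\pm\nu/2)+O(t^2)$. For the second, the systems $(a_j-x)$ and $(a_j-x')$ have the same Gram matrix, which is at least $ct^2I$. Passing to tangential parts changes each Gram matrix by $O(t^4)$.

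Fix $p\in\XX$, and define the group
$$G=\{D\gamma(p):\ \gamma\text{ is a word with }\gamma(p)=p\}\subset GL(T_p).$$

\begin{lemma}\label{group}
{\rm (a)} There are words $\omega_x$, $x\in\XX$, defined on a common neighborhood of $p$, with $\omega_x(p)=x$. The derivatives of $\omega_x$ and $\omega_x^{-1}$ of each order are bounded independently of $x$.

{\rm (b)} The closure $\overline G$ contains $O(T_p)$. Only arbitrarily small standard flips are needed for this.

{\rm (c)} If $|\det B|\ne1$ for some $B\in G$, then $\theta I\in\overline G$ for some $0<\theta<1$.
\end{lemma}

\begin{proof}
(a) Fix a small $t_0$. Points within $t_0/4$ of each other are joined by two steps with lengths in $[t_0/2,t_0]$. Hence $p$ is joined to every $x$ by a bounded number of such steps. The data $(A,x,x')$ of the corresponding standard flips form a compact set, so their domains and derivative bounds can be chosen uniformly.

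(b) Let $e,e'\in T_p$ be orthonormal; if $d=1$, take $e'=0$. Compose the standard flips around the triangle in $\XX$ that lies over $0$, $t(e'+e)$, $t(e'-e)$. By \eqref{std}, as $t\to0$ the differential tends to the product of the reflections along $e'+e$, $e$ and $e'-e$. This product is the reflection along $e$, and reflections generate $O(T_p)$.

(c) We may assume that $\theta=|\det B|<1$. By (b), $\overline G$ contains the diagonal matrix of singular values of $B$, and the matrices obtained by permuting its diagonal cyclically. The product of these $d$ matrices is $\theta I$.
\end{proof}

\subsection{Rescaling}

The next argument treats $r<d$ and $r>d$ by opposite rescalings. It is a linear analogue of the device used by Mather \cite{mather} for groups of diffeomorphisms.

\begin{lemma}\label{flex}
If $|\det B|\ne1$ for some $B\in G$, then the conclusion of Theorem~\ref{T1} holds for every $r\ge0$ with $r\ne d$.
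\end{lemma}

\begin{proof}
Let $\|f\|_r\le1$. Write $f\equiv f_1$ if $f-f_1$ has the form \eqref{rep}, where the stars and a bound for $\sum\|g_i\|_r$ do not depend on $f$. It suffices to find $f_1\equiv f$ with $\|f_1\|_r\le1/2$. We can then repeat the construction with $2f_1$, and sum a geometric series.

Take $\theta$ from Lemma~\ref{group}(c). Choose $\lambda\in(\theta,1)$ and $\Lambda>1/\theta$ so that
\begin{equation}\label{ll}
\lambda^d\Lambda^r<1\quad\text{if }r<d,\qquad\qquad \lambda^r\Lambda^d<1\quad\text{if }r>d.
\end{equation}
Use $u_p$ as a coordinate near $p$. There are a word $\gamma$ fixing $0$ and a ball $W$ about $0$ such that $\|D\gamma\|\le\lambda$ and $\|(D\gamma)^{-1}\|\le\Lambda$ near $\overline W$. We take $W$ inside the common domain of the $\omega_x$. For $0<s\le1$,
$$s\Lambda^{-n}W\subset\gamma^n(sW)\subset s\lambda^nW.$$
In the rest of this proof, $c$ and $C$ do not depend on $n$.

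For $j\ge1$ we have $\|D^j\gamma^n\|\le C_j\lambda^n$ on $W$, and $\|D^j\gamma^{-n}\|\le C_j\Lambda^{jn}$ on $\gamma^n(W)$. Indeed, by the chain rule the suprema $M_{j,n}$ of these norms satisfy
$$M_{j,n}\le\mu^jM_{j,n-1}+C\sum_{1\le i<j}M_{i,n-1},$$
with $\mu=\lambda$ and $\mu=\Lambda$ respectively, and we use induction on $j$. Thus $\lambda^{-n}\gamma^n$ and $\gamma^{-n}(\Lambda^{-n}\,\cdot)$ have bounded derivatives of every positive order. It follows that
\begin{align}
\|(\gamma^n)_*h\|_r&\le C\Lambda^{nr}\|h\|_r&&\text{if }\operatorname{supp}h\subset W/2,\label{shrink}\\
\|(\gamma^{-n})_*h\|_r&\le C\|h(\lambda^n\,\cdot)\|_r\le C\lambda^{nr}\|h\|_r&&\text{if }\operatorname{supp}h\subset\gamma^n(W/2).\label{grow}
\end{align}
In the last step, $h(\lambda^n\,\cdot)$ is supported in $W$, so its norm is controlled by its seminorm of order $r$.

\emph{The case $r<d$.} Use a fixed partition of unity subordinate to the sets $\omega_x(W/2)$, and move the pieces to $W/2$ by \eqref{move}. This gives $f\equiv h$, with $h$ supported in $W/2$ and $\|h\|_r\le C$. Choose $M\ge c\lambda^{-nd}$ points $x_j$ such that the sets $\omega_{x_j}(\lambda^nW)$ are disjoint. By \eqref{move}, $h\equiv\pm(\omega_{x_j}\gamma^n)_*h$ for each $j$. Averaging, we obtain
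$$f\equiv f_1:=\frac1M\sum_{j=1}^M\pm(\omega_{x_j}\gamma^n)_*h.$$
The terms have disjoint supports, so \eqref{shrink} gives $\|f_1\|_r\le C(\lambda^d\Lambda^r)^n$. By \eqref{ll}, this is at most $1/2$ for a large fixed $n$.

\emph{The case $r>d$.} Let $t=c\Lambda^{-n}$, with $c$ so small that $\omega_x\gamma^n(W/2)$ contains the ball of radius $t$ about $x$, for all $x$. Let $S_tf$ be a mollification of $f$ at scale $t$, of high enough order that $\|f-S_tf\|_s\le Ct^{r-s}$ for $0\le s\le r$. Take a partition of unity consisting of at most $Ct^{-d}$ functions $\chi_j$, supported within $t$ of points $x_j$, with $\|\chi_j\|_s\le Ct^{-s}$. By the Leibniz rule, $h_j=\chi_j(f-S_tf)$ satisfies $\|h_j\|_r\le C$. By \eqref{move} and \eqref{grow},
$$f-S_tf\equiv\sum_j\pm(\gamma^{-n}\omega_{x_j}^{-1})_*h_j,$$
and the right side has norm at most $C(\Lambda^d\lambda^r)^n$. Fix $n$ so that this is at most $1/4$.

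It remains to treat $S_tf$. The Gaussians $e^{-|x-a|^2}$, $a\in\XX$, span a dense subspace of $C^\infty(\XX)$. To see this, let a real distribution $\mu$ on $\XX$ annihilate them, and regard it as a distribution on $\RR^D$. Applying $\mu$ also in the variable $a$ gives $\int|\widehat\mu(\xi)|^2e^{-|\xi|^2/4}d\xi=0$, so $\mu=0$. Each Gaussian is a smooth function of $\Psi_A$, for any $\e$-star $A$ containing $a$. Now the smooth functions $S_tf$, $\|f\|_r\le1$, form a precompact subset of $C^r$. So each of them is within $1/4$ of one of finitely many fixed combinations of Gaussians. This gives the required $f_1$.
\end{proof}

\subsection{Rigidity}

The next lemma is in the spirit of Busemann's characterization of space forms by their bisectors \cite{bus}. The embeddings that arise are helical immersions; see Sakamoto \cite{sak}. Our proof does not use these works.

\begin{lemma}\label{rigid}
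Suppose that $|\det B|=1$ for all $B\in G$. If $d=1$, then $\XX$ is a closed helix. If $d\ge2$, then, after scaling, there is a locally isometric covering $\iota:\Sp^d\to\XX$ which is injective or identifies exactly the antipodal pairs, and $|\iota(\xi)-\iota(\xi')|$ depends only on the distance from $\xi$ to $\xi'$.
\end{lemma}

\begin{proof}
We begin with a fact about smooth curves $z:\RR\to\RR^D$.

\smallskip
$(*)$ \emph{If $|z(s)-z(t)|^2$ depends only on $s-t$ when $|s-t|$ is small, then it is an analytic function of $s-t$ for all $s,t$.}
\smallskip

\noindent Indeed, differentiation shows that $\langle z^{(i)},z^{(j)}\rangle$ is constant for $i,j\ge1$. A linear relation among $z',\dots,z^{(D+1)}$ at one point therefore holds at all points. So $z$ solves a linear differential equation with constant coefficients and is analytic, and $(*)$ follows by analytic continuation.

\emph{Step 1: flips preserve volume.} By hypothesis, $J(x)=|\det D\gamma(p)|$ is the same for all words $\gamma$ from $p$ to $x$. Every flip has $|\det D\tau(x)|=J(\tau x)/J(x)$. By \eqref{std}, $|\log J(x')-\log J(x)|\le C|x'-x|^2$ for nearby points. Hence $J$ is constant, and $|\det D\tau|=1$ for every flip.

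\emph{Step 2: curves.} Let $d=1$, and let $z$ be an arclength parametrization, with period $\ell$. By Lemma~\ref{ghost}, the points near $z(\alpha)$ at equal distances from it are exchanged by flips. These have derivative $-1$, so $|z(\alpha+s)-z(\alpha)|=|z(\alpha)-z(\alpha-s)|$ for small $s$. Thus $|z(\alpha+s)-z(\alpha)|$, as a function of $\alpha$, has periods $s$ and $\ell$. It is constant when $s/\ell$ is irrational, and then by continuity for all small $s$. Now apply $(*)$. From here on, $d\ge2$.

\emph{Step 3: a linear relation on bisectors.} Fix a small $\eta>0$, let $0<|x-x'|\le\eta$, and use the notation of \eqref{bis}. Put $a_j=b(\eta y_j)$ and $a=b(y)$, where $|y|<\eta/(2d)$. Consider the star $(a_1,\dots,a_d)$ and the $d$ stars obtained by replacing one anchor by $a$. Their simplices, scaled by $1/\eta$, are within $O(\eta)$ of uniformly nondegenerate simplices parallel to $T_x$. So Lemma~\ref{ghost} applies to all of them.

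By Step 1 and \eqref{adj}, for each of these stars the determinant of the vectors $u_x(\cdot)$ is the negative of that of the vectors $u_{x'}(\cdot)$. By Cramer's rule, $u_x(a)$ has the same coordinates in the basis $(u_x(a_j))$ as $u_{x'}(a)$ has in the basis $(u_{x'}(a_j))$. Hence there is a linear isomorphism $L:T_x\to T_{x'}$ with
\begin{equation}\label{lin}
u_{x'}(b(y))=L\,u_x(b(y)),\qquad |y|<\eta/(2d).
\end{equation}

\emph{Step 4: the limit $x'\to x$.} Fix $\nu$, and take $x'=x+s\nu+N(s\nu)$ with $s\downarrow0$. By \eqref{lin}, the functions of $y$
$$\langle b(y)-x,e\rangle,\qquad \langle b(y)-x',e+DN(s\nu)e\rangle,\qquad e\in T_x,$$
span a space of dimension at most $d$. Subtract the first from the second, divide by $s$, and let $s\to0$. Since $b(y)\to x+y+N(y)$, and dimension cannot increase under pointwise limits, the functions
$$\langle y,e\rangle,\qquad \langle N(y),\II(\nu,e)\rangle-\langle\nu,e\rangle,\qquad e\in T_x,$$
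also span a space of dimension at most $d$. Here $\II=D^2N(0)$ is the second fundamental form at $x$.

The $d-1$ coordinates of $y$, together with the second function for $e=\nu$, have independent $1$-jets at $y=0$. They therefore form a basis of this space. For $e\perp\nu$ the second function has zero $1$-jet, so it vanishes identically. We have proved that, for all $a\in\XX$ within a fixed distance of $x$,
\begin{equation}\label{sff}
\langle a-x,\II(\nu,e)\rangle=0\qquad\text{whenever }\nu\perp u_x(a)\text{ and }\nu\perp e.
\end{equation}

\emph{Step 5: small flips are isometries.} Let $F=|\cdot-a|^2/2$ on $\XX$. Then $\nabla F(x)=-u_x(a)$, and
$$\operatorname{Hess}F(\nu,e)=\langle\nu,e\rangle+\langle x-a,\II(\nu,e)\rangle.$$
Taking $e=\nabla F$ in \eqref{sff}, we see that $|\nabla F|^2$ has zero derivative along the small level sets of $F$. These are connected, because $d\ge2$. Thus $|\nabla F|=\beta(F)$ near $a$, for some function $\beta$.

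In particular, $|u_x(a)|=|u_{x'}(a)|$ when $|x-a|=|x'-a|$ is small. By \eqref{bis} and \eqref{lin}, $L$ preserves the lengths of the vectors $y+s(y)\nu$ for small $y$. Their multiples fill an open set, since $s(0)\ne0$. So $L$ is an isometry. By \eqref{adj}, every sufficiently small flip has $D\tau(x)^*=L^{-1}$ at each point of its domain, and is a local isometry.

By Lemma~\ref{group}(b), the curvature tensor at $p$ is invariant under $O(T_p)$. Small flips join $p$ to every point. Hence $\XX$ has constant curvature.

\emph{Step 6: conclusion.} Since $\beta(s)\sim\sqrt{2s}$, the function $\int_0^F ds/\beta(s)$ is defined near $a$. It vanishes at $a$ and has unit gradient elsewhere, so it equals $\rho(\cdot,a)$. Thus $|x-a|^2=\phi_a(\rho(x,a))$ for nearby points. By symmetry, $\phi_a(s)=\phi_x(s)$ if $\rho(x,a)=s$. As $d\ge2$, two points at distance less than $s$ are both at distance $s$ from a third, when $s$ is small. So $\phi_a=\phi$ does not depend on $a$.

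Let $\iota:\widetilde\XX\to\XX$ be the universal covering. Applying $(*)$ to geodesics, we find that $\phi$ extends analytically and that $|\iota(\xi)-\iota(\xi')|^2=\phi(\operatorname{dist}(\xi,\xi'))$ for all $\xi,\xi'$. Suppose that $\iota(\xi)=\iota(\xi')$ with $\xi\ne\xi'$. Then the immersion $\iota$ is constant on the metric sphere about $\xi$ through $\xi'$. In a simply connected space form of dimension at least two, this is possible only if the space is a sphere and $\xi'=-\xi$. If there is no such pair, then $\widetilde\XX=\XX$ is compact, and is again a sphere.
\end{proof}

\subsection{Spheres and projective spaces}

We say that $R_1,\dots,R_q\in SO(d+1)$ have a \emph{spectral gap} if there is $c>0$ such that
$$\sum_j\|h-h\circ R_j\|_{L^2}^2\ge c\|h-\bar h\|_{L^2}^2,\qquad h\in L^2(\Sp^d),$$
where $\bar h$ is the mean of $h$ and the measure is normalized. The following result comes from the solution of the Banach--Ruziewicz problem; see also \cite{lub}.

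\begin{theorem}[Margulis \cite{mar}, Sullivan \cite{sul}, Drinfeld \cite{dri}]\label{gap}
For every $d\ge2$, some finite set of rotations of $\Sp^d$ has a spectral gap.
\end{theorem}

Apply the gap inequality to the indicators of the sets $\{h>t\}$ and integrate in $t$. This standard argument gives
\begin{equation}\label{l1}
\sum_j\|h-h\circ R_j\|_{L^1}\ge\frac c2\iint|h(\xi)-h(\xi')|\,d\xi\,d\xi'\ge\frac c2\|h-\bar h\|_{L^1}.
\end{equation}
Convolution with a positive zonal approximate identity commutes with orthogonal maps and does not increase total variation. So the inequality between the outer terms of \eqref{l1} extends to signed measures.

\begin{lemma}\label{cob}
Let $R_1,\dots,R_q$ have a spectral gap, and let $r$ be $0$ or a positive non-integer. Every $f\in C^r(\Sp^d)$ can be written as $f=\bar f+\sum_j(h_j-h_j\circ R_j)$, with $\|h_j\|_r\le C\|f\|_r$.
\end{lemma}

\begin{proof}
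Consider the map $(h_j)\mapsto\sum_j(h_j-h_j\circ R_j)$, from $C(\Sp^d)^q$ to the continuous functions of mean zero. By \eqref{l1} for measures, its adjoint is bounded below. So it is onto, which proves the case $r=0$.

For non-integer $r>0$ we use two standard facts \cite{dx,rag}. First, $C^r(\Sp^d)$ consists of the sums $\sum_nQ_n$ of polynomials with $\deg Q_n\le2^n$ and $\|Q_n\|_0=O(2^{-nr})$, with equivalence of norms. Second, there are uniformly bounded operators $V_n$ on $C(\Sp^d)$ that commute with rotations, fix the polynomials of degree at most $2^n$, and map into those of degree at most $2^{n+1}$. Expand $f-\bar f$ in this way, with each $Q_n$ of mean zero. Solve the problem for $Q_n$ by the case $r=0$, apply $V_n$ to the solution, and sum over $n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T1}]
Since $r\ne d$, Lemmas~\ref{flex} and~\ref{rigid} leave only the case in which $d\ge2$ and $\XX$ is covered by $\iota:\Sp^d\to\XX$ as in Lemma~\ref{rigid}. The group $O(d+1)$ then acts on $\XX$.

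Consider a small standard flip from $\iota(\xi)$ to $\iota(\xi')$, with $\xi'$ near $\xi$. The reflection that exchanges $\xi$ and $\xi'$ fixes the nearby lifts of the anchors. It therefore preserves $\Psi_A\circ\iota$, and induces the flip.

Let $R\in SO(d+1)$ and $\xi\in\Sp^d$. A chain of these reflections carries $\xi$ to $R\xi$. Moreover, every reflection fixing $\xi$ is the product of the three reflections around a small isosceles triangle with apex $\xi$, as in Lemma~\ref{group}(b). Indeed, that product has determinant $-1$ and fixes $\xi$, the circumcenter, and the orthogonal complement of the span of the triangle. Reflections fixing $\xi$ generate its stabilizer. Hence $R$ agrees near $\iota(\xi)$ with a word, whose length is even because $\det R=1$.

By a partition of unity and \eqref{move}, every function $h-h\circ R$ on $\XX$ has the form \eqref{rep}, with stars depending only on $R$ and with $\|g_i\|_r\le C\|h\|_r$. Now apply Theorem~\ref{gap} and Lemma~\ref{cob} to $f\circ\iota$. In the projective case, replace the $h_j$ by their even parts. The constant term can be added to any $g_i$.
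\end{proof}

\begin{rem}
Apart from the manifolds in Lemma~\ref{rigid}, Lemma~\ref{flex} also covers all integers $r\ne d$. We have not settled the remaining integer cases.
\end{rem}

\subsection{Closed helices}

The obstruction here is one of small divisors, of the kind that arises for commuting rotations in Moser's work \cite{moser}.

\begin{proof}[Proof of Theorem~\ref{T2}]
Parametrize $\XX$ with constant speed by $\vartheta\in\RR/2\pi\ZZ$. Let the anchors have parameters $\alpha_i=\pi\beta_i$, with $\beta_m=0$, and put $\kappa=1/(m-1)$.

(a) If $g_i\in C^s$, then $G_i=g_i\circ\Psi_{A_i}$ belongs to $C^s$ and is even about $\alpha_i$. Hence
$$\Big|\int G_i(\vartheta)\sin n\vartheta\,d\vartheta\Big|=\Big|\sin n\alpha_i\int G_i(\alpha_i+\vartheta)\cos n\vartheta\,d\vartheta\Big|\le C|\sin n\alpha_i|\,n^{-s}.$$
By Dirichlet's theorem, there are distinct integers $n_j\ge2^j$ with $\operatorname{dist}(n_j\beta_i,\ZZ)\le n_j^{-\kappa}$ for all $i$. The sine coefficients of $\sum_i G_i$ at these frequencies are $O(n_j^{-s-\kappa})$. Since $s+\kappa>r$, the function $\sum_jj^{-2}n_j^{-r}\sin n_j\vartheta$, which is in $C^r$, is not such a sum.

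(b) Take $\beta_i=2^{i/m}$ for $i<m$. Together with $1$, these numbers form a basis of a real number field. They are therefore badly approximable \cite{schmidt}: for some $0<c_0<1$,
\begin{equation}\label{bad}
\max_{i<m}\operatorname{dist}(k\beta_i,\ZZ)\ge c_0|k|^{-\kappa},\qquad k\in\ZZ\setminus\{0\}.
\end{equation}
In this proof, flips of any size are allowed. The reflection $\sigma_i(\vartheta)=2\alpha_i-\vartheta$ is a flip near every point except its two fixed points. Near those, use the identity $\sigma_i=\sigma_j\sigma_k\sigma_i\sigma_j\sigma_k$, with $i,j,k$ distinct. If one of the five factors fixed the point to which it is applied, then one of
$$\beta_i-\beta_k,\quad 2\beta_k-\beta_i-\beta_j,\quad 2\beta_j-2\beta_k,\quad \beta_i-2\beta_j+\beta_k,\quad \beta_j-\beta_i$$
would be an integer, which is false. So $\sigma_i$ agrees near every point with a word of odd length. Let $T_ih=h\circ\sigma_i\sigma_m=h(\cdot+2\pi\beta_i)$. By \eqref{move} and a partition of unity, $(I-T_i)h$ has the form \eqref{rep} with $C^s$ outer functions whenever $h\in C^s$.

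Let $Q$ be a trigonometric polynomial of mean zero and degree at most $n$, and put $H=n^\kappa/c_0$. Fix a smooth even $\chi$ supported in $(-1/2,1/2)$, with $\chi(0)=1$. The Fourier coefficients $w_l$ of the $1$-periodization of $\chi(H\,\cdot)$ satisfy
$$\sum_l w_l=1,\qquad \sum_l|w_l|\le C,\qquad \sum_l|l\,w_l|\le CH.$$
Put $M_i=\sum_lw_lT_i^l$. Then $I-M_i=(I-T_i)B_i$, where $B_i$ is a combination of translations with norm at most $CH$. By \eqref{bad}, each frequency $0<|k|\le n$ is annihilated by some $M_i$. Therefore $M_1\cdots M_{m-1}Q=0$, and
$$Q=\sum_{i<m}(I-T_i)\,B_iM_1\cdots M_{i-1}Q.$$
The polynomials $B_iM_1\cdots M_{i-1}Q$ have degree at most $n$ and uniform norm at most $Cn^\kappa\|Q\|_0$.

By Jackson's theorem, $f-\bar f$ is a sum of such polynomials $Q$, of degrees $2^j$ and norms $O(2^{-jr})$. By Bernstein's theorem, the corresponding solutions sum to functions $h_i\in C^{r-\kappa}$ with $f=\bar f+\sum_{i<m}(I-T_i)h_i$.
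\end{proof}

\section{Extensions}\label{ext}

Theorem~\ref{T1} does not estimate the number of stars. We now show that this number can be as small as three in every dimension $d\ge2$, and that it can be arbitrarily large in every dimension.

\subsection{Three stars on a sphere}

\begin{theorem}\label{T3}
Let $\XX=\Sp^d\subset\RR^{d+1}$, with $d\ge2$. There are three stars such that every continuous $f$ has a representation \eqref{rep} with continuous $g_i$. Two stars never suffice.
\end{theorem}

\begin{proof}
Let $\sigma_1,\sigma_2,\sigma_3$ be the reflections along $3e_1+4e_3$, $3e_2+4e_3$ and $e_3$. Let $A_i$ be a basis of unit vectors for the mirror of $\sigma_i$. The fibers of $\Psi_{A_i}$ are the orbits of $\sigma_i$. So for continuous $h$, the function $h+h\circ\sigma_i$ is a continuous function of $\Psi_{A_i}$.

On the first three coordinates, $\sigma_1\sigma_3$ and $\sigma_2\sigma_3$ are rotations of infinite order about perpendicular axes. They generate a dense subgroup of $SO(3)$, and their lifts to $SU(2)$ have algebraic entries. Bourgain and Gamburd \cite{bg} proved that finitely many elements of $SU(2)$ with algebraic entries, generating a dense subgroup, have a spectral gap on $L^2(SU(2))$. Hence our two rotations have one on $\Sp^2$. From \eqref{l1} and $2|\bar h|\le\|h+h\circ\sigma_3\|_{L^1}$, we obtain
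$$\|h\|_{L^1}\le C\sum_{i=1}^3\|h+h\circ\sigma_i\|_{L^1}$$
on $\Sp^2$. Integration over the last $d-2$ coordinates gives the same inequality on $\Sp^d$, and it extends to measures as before. By duality, the map $(h_i)\mapsto\sum_i(h_i+h_i\circ\sigma_i)$ is onto $C(\Sp^d)$.

Any star lies in a hyperplane through the origin, and its chart is invariant under reflection in that hyperplane. Given two stars, restrict \eqref{rep} to a great circle containing the normals of both hyperplanes. Each term is even about some point of the circle. The proof of Theorem~\ref{T2}(a) gives a continuous function on the circle that is not such a sum, and we extend it to $\Sp^d$.
\end{proof}

\subsection{A lower bound for the number of stars}

The next bound allows the anchors to leave the manifold, and allows all smoothness to be lost. Its proof is a dimension count in the tradition of \cite{vh}. Since each chart has as many variables as the manifold, the count has to compare volumes rather than exponents.

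\begin{theorem}\label{T4}
Let $d,n\ge1$. There is a smooth hypersurface $\XX_n\subset[0,1]^{d+1}$, diffeomorphic to $\Sp^d$ and of area at most $Cn$, with the following property. Suppose that $m$ fixed $d$-tuples of points of $\RR^{d+1}$ represent every $f\in C^\infty(\XX_n)$ in the form \eqref{rep}, with continuous $g_i$. Then
$$m\ge c\,n^{1/(d+1)}.$$
The constants depend only on $d$.
\end{theorem}

\begin{proof}
In this proof, $c,C,c_1,C_0,\dots$ depend only on $d$. Divide the unit cube into $n^{d+1}$ equal cubes, and center in each a sphere of radius $1/(4n)$. The total area is a constant multiple of $n$. Join the spheres by thin tubes along a spanning tree, keeping at least $7/8$ of each sphere. This is $\XX_n$. We assume that $n\ge C_0m^{d+1}$, with $C_0$ large, and derive a contradiction.

\emph{Normalized charts.} Choose an affine space $Y_i$ of dimension $d-1$ containing $A_i$. Let $\Theta_i(z)\in\RR^d$ consist of the orthogonal projection of $z$ onto $Y_i$ and the distance from $z$ to $Y_i$. Then $\Psi_{A_i}$ is a continuous function of $\Theta_i$. The map $\Theta_i$ is $1$-Lipschitz, so $\Theta_i(\XX_n)$ lies inside a cube of side $C$. Off $Y_i$, its differential annihilates the unit vector $k_i$ tangent to the circle about $Y_i$, and is isometric on $k_i^\perp$. On a hyperplane with unit normal $\nu$, the least singular value of the differential is therefore $|\langle k_i,\nu\rangle|$.

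Fix a small $c_1$, and then a large $C_1$. Discard the spheres whose centers are within $C_1m/n$ of some $Y_i$. Their proportion is at most $Cm(C_1m/n)^2$, which is less than $1/8$ for large $C_0$. On each remaining sphere, $k_i$ varies by at most $c_1/m$. So the inequality $|\langle k_i,\nu\rangle|\le c_1/m$ holds on a proportion at most $Cc_1/m$ of that sphere. We obtain an open set $U\subset\XX_n$ of area at least $cn$ on which all singular values of all the maps $\Theta_i|_{\XX_n}$ exceed $c_1/m$.

\emph{A function that the charts nearly annihilate.} Choose finitely many cubes $Q_l\subset\RR^d$ with $\sum|Q_l|\ge cn$, and smooth $2$-bi-Lipschitz embeddings $\varphi_l:2Q_l\to U$ with disjoint images. Let $\chi_l$ be smooth, equal to $1$ on $Q_l$, and supported inside $2Q_l$. For large $\lambda$, define $v$ on $\XX_n$ by
$$v(\varphi_l(y))=\chi_l(y)\sum_{|\omega|\le\lambda}c_{l,\omega}e^{i\omega\cdot y},$$
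and by zero elsewhere. Here $\omega$ runs over the Fourier frequencies of $Q_l$, so there are at least $cn\lambda^d$ coefficients. Write $dy$ for the measure on $U$ transported by the $\varphi_l$. Let $\mu_i$ be the image of $v\,dy$ under $\Theta_i$, and expand it in a Fourier series on a cube containing $\Theta_i(\XX_n)$ in its interior.

We require that $\widehat\mu_i(\xi)=0$ for all $i$ and all $|\xi|\le4m\lambda/c_1$. These are at most $Cm^{d+1}\lambda^d$ linear conditions. For large $C_0$, they have a solution with $\sum|c_{l,\omega}|^2=1$.

For $|\xi|>4m\lambda/c_1$, the gradient of the phase $\omega\cdot y-\xi\cdot\Theta_i(\varphi_l(y))$ has length at least $c_1|\xi|/(4m)$. Repeated integration by parts gives $\widehat\mu_i(\xi)=O(\lambda^{d/2}|\xi|^{-q})$ for every $q$. Here and below the implied constants do not depend on $\lambda$. Summing the Fourier series, we see that the total variation of $\mu_i$ is $O(\lambda^{-q})$ for every $q$.

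\emph{Conclusion.} The sums $\sum g_i\circ\Theta_i$ with bounded continuous $g_i$ form a Banach space under the quotient norm. By hypothesis it contains $C^\infty(\XX_n)$. By the closed graph theorem, there are $r$ and $K$ such that every smooth $f$ is such a sum with $\sum\|g_i\|_0\le K\|f\|_r$. Apply this to the complex conjugate of $v$, whose $C^r$ norm is $O(\lambda^{r+d/2})$. Then
$$\min_l|Q_l|\le\int|v|^2\,dy=\sum_i\int g_i\,d\mu_i=O(\lambda^{r+d/2-q})$$
for every $q$. This is impossible as $\lambda\to\infty$.
\end{proof}

\end{document}
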